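# A Short Proof Of The Sybil And Collusion Guarantees For Query Incentive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies mechanisms that reward the agents on the path from a task owner to the solver of her task. Such a mechanism cannot pay every agent on the path while being both Sybil-proof and collusion-proof. Zhang and Tang (2023) therefore proposed the Generalized Contribution Reward Mechanism (GCRM), with a parameter $0<\alpha<1$, which achieves approximate versions of both properties. We replace their analysis with a short induction on one sequence, without calculus or case distinctions on $\alpha$. It gives incentive compatibility, budget balance, and a common threshold for Sybil attacks and collusion that is non-decreasing in $\alpha$. It also lowers their bound on the gain from a chain of fake identities from $2$ to $1+\alpha$. Their rounding rule for the best attack fails for some $\alpha$, and we give the exact rule. For the impossibility theorem, we show that the known proof already uses the fewest possible Sybil and collusion inequalities.

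## 1 Introduction

"Too many cooks spoil the broth," says the proverb. A task owner who pays for referrals faces a further difficulty, because she cannot count the cooks. Her question travels through a social network until someone answers it, and all she sees is a chain of accounts.

The first challenge is the Sybil attack, in which one agent poses as several consecutive agents. The second is collusion, in which several consecutive agents pose as one. No mechanism with positive rewards prevents both (Nath et al. 2012). Zhang and Tang (2023) restate this impossibility and answer it with GCRM. We take the guarantees of GCRM (their Theorem 5 and Lemmas 3–6, in the arXiv numbering) as their main result, since this is where they go beyond the earlier impossibility and geometric mechanisms.

Their proof writes the gain from an attack as a quotient, which is undefined at $\alpha=(\sqrt5-1)/2$. It splits the budget inequality into two ranges of $\alpha$, carries out two separate second-derivative analyses, and takes a limit as $\alpha\to1$. The budget inequality in each range and the monotonicity of the threshold are asserted rather than derived.

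In this paper, we leave the gain as a finite sum and remove its first or last term. Removing the first term gives budget balance and the bound on the gain in a single one-line induction. Removing the last gives the best attack, the threshold and its monotonicity. We use none of the earlier lemmas.

Two limits should be stated. First, the nearest-integer formulas in their Lemmas 4 and 6 are false as written, so we prove corrected statements. Second, our proof of the impossibility theorem is a rearrangement of the known one, and we claim no new simplification there. We do not discuss their other mechanism, TDGM, or their separate claims about the core.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 treats the impossibility theorem. Section 5 proves the main theorem, Section 6 examines numerical examples, and Section 7 concludes.

## 2 Literature Review

Three lines of work are relevant: query incentive networks, Sybil attacks, and collusion.

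Kleinberg and Raghavan (2005) introduced query incentive networks. Emek et al. (2011) studied geometric rewards for referrals in multi-level marketing.

Sybil attacks were formulated by Douceur (2002) and studied in query networks by Chen et al. (2013). Zhang, Zhang, and Zhao (2020) proposed the Sybil-proof Double Geometric Mechanism. Its rewards are products of powers of two numbers that sum to one, whereas the two numbers in GCRM sum to more than one. Our argument for incentive compatibility is theirs.

Nath et al. (2012) introduced collusion along a path, proved the impossibility theorem, and studied multiplicative bounds on the gain from Sybil attacks. The closest work is Zhang and Tang (2023), whose analysis of GCRM is the only earlier one we know. The mechanism and the factorization (1) below are theirs. The recurrences (2) are standard identities for complete homogeneous symmetric polynomials. Our contribution is to derive the guarantees from them.

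## 3 Preliminaries and Model

A task owner (she) is the root of a tree of agents. Each agent (he) who receives the query chooses which of his children to inform and, if he knows the answer, whether to report it. He cannot report an answer he does not have.

The reported answer of least depth wins. Ties are broken by a random order of the agents, drawn independently of the reports. If the winner has depth $n$, the agent of depth $i$ on the winning path receives $x(i,n)$, for $1\le i\le n$. Nobody else is paid.

### Properties

For $m\ge0$, write
$$S_m(i,n)=\sum_{k=0}^{m}x(i+k,n+m),\qquad R_n=\sum_{i=1}^n x(i,n)=S_{n-1}(1,1).$$
Thus $S_m(i,n)$ is what the agent at depth $i$ collects after adding a chain of $m$ fake identities, and $R_n$ is the total reward.

**Definition 1.** A mechanism is

- a *profitable opportunity* (PO) if $x(i,n)>0$ for all $i\le n$;
- *incentive compatible* (IC) if no agent gains by withholding his answer or by not informing some children;
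- *budget balanced* (BB), for a budget $\Pi>0$, if $R_n\le\Pi$ for all $n$;
- *$\rho$-split*, for $0<\rho\le1$, if $x(i,n)\ge\rho\,x(i+1,n)$ for all $i<n$.

**Definition 2.** For an integer $m\ge1$, a mechanism is

- *$m$-Sybil-proof* ($m$-SP) if $x(i,n)\ge S_m(i,n)$ for all $i\le n$;
- *$(m+1)$-collusion-proof* ($(m+1)$-CP) if $x(i,n)\le S_m(i,n)$ for all $i\le n$.

It is SP, or CP, if the corresponding condition holds for every $m\ge1$.

## 4 Impossibility Theorem

Sybil-proofness forces the total reward to shrink as the path grows, and collusion-proofness forbids this.

**Theorem 1** (Nath et al. 2012; Zhang, Zhang, and Zhao 2020)**.** *For any $N\ge3$, no mechanism is PO, 1-SP and $N$-CP. In particular, none is PO, SP and CP.*

*Proof.* Summing the 1-SP inequalities over $i$ gives $R_n\ge R_{n+1}+\sum_{i=2}^n x(i,n+1)$. By PO, $R_1\ge R_2>R_3>\cdots$. But $N$-CP gives $R_1\le S_{N-1}(1,1)=R_N$. ∎

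For $N=3$, this uses four of the inequalities in Definition 2, the same number as the proof of Zhang and Tang. The following observation, which is not needed later, shows that three never contradict PO.

**Proposition 1.** *For any three of the inequalities in Definition 2, each with fixed $i,n,m$, some positive $x$ satisfies all three with equality.*

*Proof.* Call $n$ the level of the entry $x(i,n)$. Each equation sets one entry, its *head*, equal to the sum of a *block* of $m+1$ entries lying $m$ levels deeper. Discard repeated equations. Entries that receive no value below are set to $1$.

If the heads are distinct, define them by their equations, deepest first.

Otherwise, two or three equations share a head $p$. Their blocks lie on different levels and so are disjoint. At most one equation remains, with a head $q\ne p$.

- If there is no such $q$, or it lies in no block of $p$, set $p=1$ and spread $1$ evenly over each block of $p$. Then define $q$, if present, by its equation.
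- If $q$ lies in a block of $p$, set $p=1$ and $q=1/2$, and spread $1/2$ evenly over the block of $q$. Since $q$ is deeper than $p$, its block is shorter than any block of $p$ on the same level. Hence each block of $p$ has an unassigned entry and an assigned total of at most $1/2$. Complete it to $1$ with positive values. ∎

## 5 Generalized Contribution Reward Mechanism

Given Theorem 1, a mechanism with positive rewards must tolerate some manipulation. GCRM tolerates short chains of fake identities and large coalitions.

**Mechanism 1** (GCRM; Zhang and Tang 2023)**.** For $0<\alpha<1$ and a budget $\Pi>0$,
$$x(i,n)=\frac{\alpha^{n-i}}{(1+\alpha)^i}\,\Pi .$$

**Theorem 2.** *Let $0<\alpha<1$ and $\rho=\alpha(1+\alpha)$.*

1. *GCRM is IC, PO and BB. It is $\rho$-split when $\alpha\le(\sqrt5-1)/2$.*
2. *Every chain of fake identities earns less than $1+\alpha<2$ times the honest reward, that is, $S_m(i,n)<(1+\alpha)\,x(i,n)$.*
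3. *There is a largest integer $m^*\ge1$ with $1+\rho+\dots+\rho^{m^*-1}\le1/(1-\alpha^2)$. The attacker's reward $S_m(i,n)$ is maximized at $m=m^*$, and the total reward $R_n$ at $n=m^*+1$.*
4. *There is an integer $\lambda^*\ge2$ such that GCRM is $\lambda$-SP exactly when $\lambda\ge\lambda^*$, and is $s$-CP for all $2\le s\le\lambda^*$. In particular, it is both $\lambda^*$-SP and $\lambda^*$-CP.*
5. *The threshold $\lambda^*$ is non-decreasing in $\alpha$.*

*Proof.* Put $b=1/(1+\alpha)$, so that $x(i,n)=\alpha^{n-i}b^i\,\Pi$. Let
$$f_m=\alpha^m+\alpha^{m-1}b+\dots+b^m,\qquad f_0=1 .$$
Since $x(i+k,n+m)=\alpha^{m-k}b^k\,x(i,n)$, we have
$$S_m(i,n)=f_m\,x(i,n),\qquad R_n=b f_{n-1}\Pi. \tag{1}$$
Removing the first or the last term of $f_m$ gives, for $m\ge1$,
$$f_m=\alpha^m+bf_{m-1}=\alpha f_{m-1}+b^m. \tag{2}$$

(**PO, split and IC**) The rewards are positive, and $x(i,n)/x(i+1,n)=\alpha/b=\rho$. This ratio is at most $1$ exactly when $\alpha\le(\sqrt5-1)/2$.

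For IC, fix the other reports and the tie-breaking order. A deviation only deletes answers from the agent's own subtree. If he was off the winning path, the winner is unchanged. If he received $x(i,n)$, he now receives either nothing or $x(i,n')=\alpha^{n'-n}x(i,n)$ with $n'\ge n$. In neither case does he gain.

(**BB and Part 2**) We have $f_0<1+\alpha$. If $f_{m-1}<1+\alpha$, then $bf_{m-1}<1$, so $f_m<\alpha^m+1\le1+\alpha$ by (2). Thus $f_m<1+\alpha$ for all $m$. By (1), this is both Part 2 and $R_n<\Pi$.

(**Part 3**) By (2) and $f_{m-1}=b^{m-1}(1+\rho+\dots+\rho^{m-1})$,
$$f_m-f_{m-1}=b^m-(1-\alpha)f_{m-1}=b^m\Big[1-(1-\alpha^2)(1+\rho+\dots+\rho^{m-1})\Big].$$
The bracket equals $\alpha^2>0$ at $m=1$ and strictly decreases in $m$. It eventually becomes negative, because $0<f_m\le(m+1)\max(\alpha,b)^m\to0$. Hence $f_m$ is non-decreasing up to $m^*$ and then strictly decreases to $0$. Now apply (1).

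(**Part 4**) Since $f_1>f_0=1$, the shape just found gives an integer $\lambda^*>m^*$ with
$$f_m>1\quad(1\le m<\lambda^*),\qquad f_m\le1\quad(m\ge\lambda^*).$$
By (1), $\lambda$-SP means $f_\lambda\le1$, and $s$-CP means $f_{s-1}\ge1$.

(**Part 5**) Let $e_m=(f_m-1)/\alpha$. By (2) and $1-b^m=\alpha(b+\dots+b^m)$,
$$e_0=0,\qquad e_m=\alpha e_{m-1}+1-(b+\dots+b^m).$$
Take $\alpha<\tilde\alpha<1$, and mark the corresponding quantities with a tilde. Then $\tilde b<b$, so $\tilde e_{m-1}\ge e_{m-1}\ge0$ implies $\tilde e_m\ge e_m$. By induction, $\tilde e_m\ge e_m>0$ for $1\le m<\lambda^*$. Therefore $\tilde\lambda^*\ge\lambda^*$. ∎

Intuitively, budget balance and the bound on the Sybil gain are the same statement. The whole path is paid exactly what a single agent would collect by impersonating it.

## 6 Numerical Evaluations

The table illustrates Theorem 2. Its entries come from (2) and are rounded to three decimals.

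| $\alpha$ | $f_1$ | $f_2$ | $f_3$ | $f_4$ | $m^*$ | $\lambda^*$ |
|---|---|---|---|---|---|---|
| 0.1 | 1.009 | 0.927 | 0.844 | 0.767 | 1 | 2 |
| 0.5 | 1.167 | 1.028 | 0.810 | 0.603 | 1 | 3 |
| 0.9 | 1.426 | 1.561 | 1.550 | 1.472 | 2 | 9 |

The first row shows why Part 3 differs from the original statement. Lemma 6 of Zhang and Tang places the largest total reward at the integer nearest to
$$n'=\frac{\log\big(-\log(1+\alpha)/\log\alpha\big)}{\log\rho}.$$
At $\alpha=0.1$, we have $n'\approx1.44$, which rounds to $1$. However, $R_2/R_1=f_1=111/110>1$.

Their Lemma 4 similarly rounds a number $\lambda'$ to obtain the best attack. As printed, $\lambda'\approx4.45$ at $\alpha=0.1$. Its denominator $\log\alpha\,\log(1+\alpha)$ appears to be a misprint for the sum of the two logarithms, which would give $\lambda'=n'-1\approx0.44$. Neither value rounds to the true optimum $m^*=1$.

Summing the geometric series in Part 3 gives the correct formula:
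$$m^*=\left\lfloor\frac{\log\big(\alpha/(1-\alpha^2)\big)}{\log\big(\alpha(1+\alpha)\big)}\right\rfloor\qquad(\rho\ne1).$$
When $\rho=1$, Part 3 gives $m^*=1$.

## 7 Conclusion

This paper derives the Sybil, collusion and budget guarantees of GCRM from the two recurrences (2), for every $0<\alpha<1$ at once. The argument also sharpens the bound on the Sybil gain and identifies the best attack exactly.

The attacks considered here split or merge consecutive agents on the winning path, and referrals are free. It would be interesting to know whether an equally short analysis is possible for coalitions that span several branches, or when referrals have costs.
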